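\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\begin{document}
\title{Joint distribution of the S-matrix at two values of an external
parameter in few-channel chaotic scattering with broken time-reversal symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the joint distribution of the S-matrices $S_1,S_2$ of a chaotic system
before and after a perturbation $A$ of its Hamiltonian. The system is modelled by
a GUE matrix of size $N\to\infty$, taken at a bulk energy and coupled with
arbitrary strengths to a fixed number $M$ of channels. The perturbation may be
extended or of finite rank: we assume that $\det(1-zA)$ converges and that $A$
asymptotically annihilates the channel vectors. After the standard reduction to
ideal coupling, the average of every irreducible character of $S_1^\dagger S_2$ is
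proved to be an $M\times M$ determinant of explicit double integrals. For an
extended perturbation of nonzero strength the eigenphases of this product form a
determinantal process. For equivalent channels the result determines the phase
shift correlations of all orders at two parameter values, the lowest being the
function of Fyodorov and Sommers.
\end{abstract}
\maketitle

A small change in the shape of a chaotic cavity, or in the magnetic flux through
it, produces a large and irregular change of its S-matrix. A statistical theory of
this response has to say how the two matrices, before and after the change, are
distributed together.

The usual framework is the stochastic approach \cite{VWZ}, in which the
Hamiltonian of the closed system is a large random matrix; see \cite{review} for a
recent review. At a single value of the parameters it leads to the Poisson kernel
\cite{Brouwer}. Phenomenological Brownian motions of the S-matrix have been
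proposed for the parameter dependence \cite{FP}, but they do not reproduce the
Hamiltonian model.

Within that model Fyodorov and Sommers \cite{FS} used supersymmetry to obtain the
correlation function of two phase shift densities taken at different values of the
energy and of an external parameter. They treated broken time-reversal symmetry
(TRS) and equivalent channels. The work was later expanded and carried over to
partly broken TRS \cite{FS2}. Brouwer, Frahm and Beenakker \cite{BFB} established
the unitary invariance of the energy-dependent ensemble at ideal coupling and
found the joint distribution of $S$ and its first derivatives, which settles the
case of an infinitesimal change. For a finite change, two-point functions are
known for general perturbations \cite{Gorin}, and higher correlators have been
studied by asymptotic and semiclassical expansions \cite{GPW,Novaes}. For
\emph{closed} systems the parametric level correlations of all orders are
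determinants \cite{SMS}. We know of no published formula for the full distribution
of two S-matrices that differ by a finite perturbation of the Hamiltonian. The
present paper derives one for broken TRS.

Let $H$ be an $N\times N$ matrix from the Gaussian Unitary Ensemble (GUE) with
$\langle|H_{ij}|^2\rangle=1/N$. Fix $E\in(-2,2)$ and put
$\rho=\sqrt{4-E^2}/2\pi$ and $\zeta=E/2+i\pi\rho$. The coupling to $M$ channels is
an $N\times M$ matrix $W=P(\Gamma/\pi)^{1/2}$ with $P^\dagger P=1$. Both $M$ and
the matrix $\Gamma>0$ are fixed, and the channels need not be equivalent. The
S-matrix of the Hamiltonian $H+A$ is
\begin{equation}\label{S}
S=\frac{1-iK}{1+iK},\qquad K=\Gamma^{1/2}G(A)\Gamma^{1/2},\qquad
G(A)=P^\dagger(E-H-A)^{-1}P .
\end{equation}
As in \cite{Brouwer,SFS}, we reduce to ideal coupling by passing to the unitary
matrix
\begin{equation}\label{Z}
Z=(G-\bar\zeta)(G-\zeta)^{-1},\qquad G=(\bar\zeta-\zeta Z)(1-Z)^{-1}.
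\end{equation}
Thus $S$ is a fixed rational function of $Z$, and $S=-Z$ when $E=0$, $\Gamma=1$.
We write $Z_1,S_1$ for the matrices belonging to $H$ and $Z_2,S_2$ for those
belonging to $H+A$, and put $V=Z_1^\dagger Z_2$.

The perturbation $A=A_N$ is a deterministic Hermitian matrix. We assume that, as
$N\to\infty$,
\begin{equation}\label{A}
\det(1-zA)\to\Phi(z)\ \text{ locally uniformly in }\mathbb C,\qquad \|AW\|\to0 .
\end{equation}
(Such entire functions are familiar from \cite{OV}.) The result will depend on $A$
only through
\[
F(\lambda)=\Phi(E/2-i\pi\rho\lambda).
\]
We call the perturbation extended if $\|A\|\to0$, $\Tr A\to t_1$ and
$\Tr A^2\to t_2$. Then $\Phi(z)=e^{-t_1z-t_2z^2/2}$ and
\begin{equation}\label{ext}
\frac{F(\lambda)}{F(\lambda_1)}
=\exp\Big\{i\omega(\lambda_1-\lambda)-\frac{x^2}{2}(\lambda_1^2-\lambda^2)\Big\},
\qquad \omega=-\pi\rho\Big(t_1+\frac{Et_2}{2}\Big),\quad x^2=\pi^2\rho^2t_2 .
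\end{equation}
This covers the choice $A=XH_1/\sqrt N-\Omega$ of \cite{FS}, where $\Omega$ is an
energy shift. At $E=0$ the frequency $\omega$ and the strength $x$ are the
variables used there. A scatterer of finite rank, orthogonal to the channels,
gives a polynomial $\Phi$. Combinations of the two types are also allowed.

A conjugation-invariant law of $V\in U(M)$ is determined by the averages of the
characters
\[
\chi_l(V)=\frac{\det[v_k^{\,l_j}]}{\Delta(v)},\qquad \Delta(v)=\det[v_k^{\,j}],
\qquad l=(l_0,\dots,l_{M-1})\in\mathbb Z^M,
\]
where $v_0,\dots,v_{M-1}$ are the eigenvalues of $V$. We compute all of them, in
three steps: 1) we show that in the finite ``stub'' model of \cite{stub,BFB} these
averages are determinants; 2) we evaluate the entries; 3) we couple the stub model
to the GUE. The outcome is as follows.

{\it Theorem. Under the assumption (\ref{A}) the pair $(Z_1,Z_2)$ converges in
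law, and hence so does $(S_1,S_2)$. In the limit $Z_1$ is Haar distributed, $V$ is
independent of $Z_1$ and conjugation invariant, and for every $l\in\mathbb Z^M$
\begin{equation}\label{main}
\langle\chi_l(V)\rangle=\det\big[f_k(l_j)\big]_{j,k=0}^{M-1}.
\end{equation}
Here $f_k(j)=\delta_{kj}$ for $0\le j<M$, while for $p\ge0$
\begin{gather}
f_k(M+p)=(-1)^{M-1-k}C_{p,M-1-k},\qquad f_k(-1-p)=(-1)^k\,\overline{C_{p,k}},
\label{f}\\
C_{p,q}=2\Big[\frac{(M+p)!}{p!\,q!\,(M-1-q)!}\Big]^2
\int_{-1}^1\!d\lambda\int_1^\infty\!d\lambda_1\,
\frac{(\lambda_1-1)^p(1-\lambda)^q(1+\lambda)^{M-1-q}}
{(\lambda_1+1)^{M+p+1}(\lambda_1-\lambda)}\,\frac{F(\lambda)}{F(\lambda_1)} .
\label{C}
\end{gather}}

To define the stub model, let $N=M+L$ with $L\ge M$. Split a Haar matrix
$U\in U(N)$ into blocks accordingly, and for $D\in U(L)$ put
\begin{equation}\label{stub}
\mathcal Z(D)=U_{11}+U_{12}D(1-U_{22}D)^{-1}U_{21}\in U(M).
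\end{equation}
The inverse exists almost surely. The pair $(\mathcal Z(1),\mathcal Z(D))$ is
\emph{bi-invariant}: its law does not change when both matrices are multiplied by
one unitary matrix on the left and by another on the right. For any pair,
bi-invariance means that the first matrix is Haar distributed and that $V$ is
independent of it and conjugation invariant. Steps 1) and 2) will prove an exact
statement:

{\it For $V=\mathcal Z(1)^\dagger\mathcal Z(D)$, eqs.~(\ref{main})--(\ref{C}) hold
at every $N\ge2M$ with $F(\lambda)=\det[(1+D)+\lambda(1-D)]$.}

Standard facts about Schur functions $s_\nu$ and about matrix integrals are taken
from \cite{books}.

\medskip
1) In this step all laws on $U(n)$ are conjugation invariant, so a matrix matters
only through its eigenvalues. Such a law defines the alternating form
\[
\Lambda(\varphi_1,\dots,\varphi_n)=\big\langle\det[\varphi_j(v_k)]/\Delta(v)\big\rangle
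\]
on smooth functions on the unit circle. The averaged quantity is a continuous
function of $V$, and $\Lambda$ is continuous, because $\sup|\chi_l|$ grows
polynomially in $l$. We call the form, and the law, \emph{decomposable} if
$\Lambda=\det[\ell_k(\varphi_j)]$ for some linear functionals
$\ell_1,\dots,\ell_n$. By Cramer's rule this is equivalent to the identity
\begin{equation}\label{cramer}
\Lambda(\psi_1,\dots,\psi_n)^{n-1}\Lambda(\varphi_1,\dots,\varphi_n)
=\det\big[\Lambda(\psi_1,\dots,\psi_{k-1},\varphi_j,\psi_{k+1},\dots,\psi_n)\big]_{j,k}
\end{equation}
for all $\varphi,\psi$. Decomposability can therefore be tested on a dense
subspace, and it survives weak limits of laws. Taking $\psi=(1,v,\dots,v^{M-1})$
shows that a decomposable law on $U(M)$ obeys (\ref{main}) and (\ref{f}) with
\begin{equation}\label{hookdef}
C_{p,q}=\langle s_{(p|q)}(V)\rangle ,
\end{equation}
where $(p|q)$ is the hook partition $(p+1,1^q)$. The signs in (\ref{f}) come from
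putting the exponents in increasing order.

Call a law \emph{regular} if $1$ is almost surely not an eigenvalue. Then
$Y=i(1+V)(1-V)^{-1}$ is Hermitian, and its eigenvalues $y_k$ define the form
$\tilde\Lambda=\langle\det[\varphi_j(y_k)]/\Delta(y)\rangle$. By divided
differences, $\tilde\Lambda$ is continuous on the Banach space
$\mathcal B=C_0^{n-1}(\mathbb R)$ of functions whose derivatives of order
$0,\dots,n-1$ vanish at infinity.

A regular law is decomposable if and only if $\tilde\Lambda$ is decomposable on
$C_c^\infty(\mathbb R)$, or equivalently on $\mathcal B$. Indeed,
$\Delta(v)\propto\Delta(y)\prod_k(y_k-i)^{1-n}$, so the two forms correspond to
each other on functions that vanish near $v=1$. For general functions, multiply
all of them by a common smooth cutoff $0\le\eta\le1$ vanishing near $v=1$. This
inserts the factor $\prod_k\eta(v_k)$ in the average, and (\ref{cramer}) follows
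by bounded convergence as $\eta\to1$.

We shall build the stub model from two operations and show that each preserves
decomposability. Related closure properties are known for polynomial ensembles
\cite{Kuijlaars} and for Hua--Pickrell diffusions \cite{Assiotis}. The first
operation uses the M\"obius map of an $n\times n$ contraction $b$,
\[
m_b(V)=-b+(1-bb^\dagger)^{1/2}\,V(1-b^\dagger V)^{-1}(1-b^\dagger b)^{1/2}.
\]
For real $a>n-1$ let $b$ be independent of $V$, with density proportional to
$\det(1-bb^\dagger)^{a-n}$ on $\|b\|<1$. Let $J_a$ send the law of $V$ to that of
$V'=m_b(1)^\dagger m_b(V)$.

{\it Lemma 1. If $\mathsf P$ is regular, then $J_a\mathsf P$ is regular, and it is
decomposable if and only if $\mathsf P$ is.}

To prove this, put $\sigma=(1-b^\dagger b)^{1/2}$ and
$g=(1-b^\dagger)^{-1}\sigma$. From
$m_b(1)=(1-bb^\dagger)^{1/2}(1-b^\dagger)^{-1}(1-b)\sigma^{-1}$ one gets
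\[
1-V'=\sigma(1-b)^{-1}(1-V)(1-b^\dagger V)^{-1}\sigma .
\]
This gives regularity. Inverting it gives
\[
gY'g^\dagger=Y-\Xi_0,\qquad\text{where}\quad
\Xi=i(1+b)(1-b)^{-1}=\Xi_0+igg^\dagger,\quad \Xi_0=\Xi_0^\dagger .
\]
We have $db\propto|\det(\Xi+i)|^{-4n}d\Xi$ and
$\det(1-bb^\dagger)\propto\det(gg^\dagger)\,|\det(\Xi+i)|^{-2}$. Conjugating $Y'$
by an independent Haar matrix turns the flat measure for $gg^\dagger$ into the flat
measure for $g\in\mathbb C^{n\times n}$. Also $d\Xi_0=\det(gg^\dagger)^n\,dY'$.
Up to a constant depending only on $a$ and $n$, the density of $Y'$ given $Y$ is
therefore
\[
\int dg\,\det(gg^\dagger)^a\,|\det\Theta|^{-2(a+n)},\qquad
\Theta=1-iY+g(1+iY')g^\dagger .
\]
Insert $\det\Theta^{-a-n}\propto\int_{Q_+>0}\det Q_+^a\,e^{-\Tr Q_+\Theta}dQ_+$,
and the conjugate formula with a matrix $Q_-$. The triple integral converges
absolutely, since
$\int dg\det(gg^\dagger)^a\det(1+gg^\dagger)^{-2a-2n}<\infty$. Substitute
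$Q_\pm=g_1^\dagger(1\pm T)g_1/2$ with Hermitian $-1<T<1$, and $g_2=g_1g$. Then
\[
dQ_+dQ_-\propto\det(g_1g_1^\dagger)^n\,dg_1\,dT,\qquad
dg=\det(g_1g_1^\dagger)^{-n}dg_2 ,
\]
and the integrals over $g_1$ and $g_2$ separate. The density becomes proportional
to
\begin{equation}\label{sep}
\int dT\,\det(1-T^2)^a\,\Psi(T,Y)\,\Psi(T,-Y'),\qquad
\Psi(T,Y)=\int dg\,\det(gg^\dagger)^ae^{-\Tr gg^\dagger+i\Tr TgYg^\dagger}.
\end{equation}
The function $\Psi$ is a hypergeometric function of two matrix arguments, and is a
determinant \cite{GR}:
\[
\Psi(T,Y)\propto\sum_\nu\frac{(a+n)_\nu}{(n)_\nu}\,s_\nu(iT)s_\nu(Y)
\propto\frac{\det[\epsilon_{t_j}(y_k)]}{\Delta(t)\Delta(y)},\qquad
\epsilon_t(y)=(1-ity)^{-a-1}.
\]
Here $t_j$ are the eigenvalues of $T$ and $(\cdot)_\nu$ is the generalized
Pochhammer symbol. The series is the character expansion for small $T$, it is
summed by the Cauchy--Binet formula, and the result extends by analyticity. Two
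applications of Andr\'eief's identity to (\ref{sep}) now give, for
$\varphi_j\in C_c^\infty(\mathbb R)$,
\begin{gather*}
\tilde\Lambda_{J_a\mathsf P}(\varphi_1,\dots,\varphi_n)
=\mathrm{const}\cdot\tilde\Lambda_{\mathsf P}(\mathcal T\varphi_1,\dots,\mathcal T\varphi_n),\\
\mathcal T\varphi=\int_{-1}^1dt\,(1-t^2)^a\,\epsilon_t\int dy\,\epsilon_{-t}(y)\varphi(y),
\end{gather*}
with a nonzero constant. The integral converges in $\mathcal B$, because
$t\mapsto\epsilon_t\in\mathcal B$ is bounded and continuous for $0<|t|<1$.

It remains to show that $\mathcal T(C_c^\infty)$ is dense in $\mathcal B$. Suppose
a continuous functional $\ell$ vanishes on it. Then
$\int(1-t^2)^a\ell(\epsilon_t)\epsilon_{-t}(y)\,dt=0$ for all $y$. Expansion at
$y=0$ shows that all moments of $(1-t^2)^a\ell(\epsilon_t)$ vanish, so
$\ell(\epsilon_t)=0$ for $0<|t|<1$. Thus $\ell$ annihilates $(w\mp iy)^{-a-1}$ for
$w>1$, and by analyticity for $\mathrm{Re}\,w>0$. It then annihilates
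\[
(w\mp iy)^{-1}=a\int_0^\infty\tau^{a-1}(w+\tau\mp iy)^{-a-1}d\tau ,
\]
and hence all Poisson kernels of the half-plane. The Poisson integrals of any
$\varphi\in C_c^\infty$ converge to $\varphi$ in $\mathcal B$, so $\ell=0$.
Lemma 1 is proved.

The second operation closes channels. For $Z\in U(n)$ with upper left $k\times k$
block $Z_{11}$, put
\[
\Pi_kZ=Z_{11}+Z_{12}(1-Z_{22})^{-1}Z_{21}\in U(k).
\]
This is the projection studied in \cite{Neretin}. Given a law of $V$ on $U(n)$,
form the bi-invariant pair $(Z,Z')=(uu',uVu')$ with independent Haar matrices
$u,u'$. Let $R$ send the law of $V$ to that of
$(\Pi_{n-1}Z)^\dagger\,\Pi_{n-1}Z'$.

The matrix $(1-\Pi_kZ)^{-1}$ is the $k\times k$ corner of $(1-Z)^{-1}$, so the
projections compose. They also preserve bi-invariance, and so $R^{n-k}$ is obtained
by applying $\Pi_k$. Moreover $R$ preserves regularity. Indeed,
$(1-Z)^{-1}-(1-Z')^{-1}$ is then invertible, anti-Hermitian and conjugation
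invariant in law. The determinant of its corner is a real-analytic function of the
diagonalizing unitary matrix, nonzero at the identity, and hence nonzero almost
surely.

Let $c$ be the diagonal matrix of singular values of $b$. Since
$m_{ubu'}(uVu')=u\,m_b(V)u'$, the operation $J_a$ can also be described as passing
to $m_c(Z)^\dagger m_c(Z')$. The numbers $\tau_j=1-c_j^2\in(0,1)$ have density
proportional to $\Delta(\tau)^2\prod_j\tau_j^{a-n}$. If $c$ has size $k<n$, the
Schur complement formula for $(Z^{-1}-c\oplus1)^{-1}$ gives
\begin{equation}\label{edge}
m_{c\oplus1}(Z)=m_c(\Pi_kZ)\oplus(-1).
\end{equation}

{\it Lemma 2. If $\mathsf P$ is regular and decomposable, so is $R\mathsf P$.}

For the proof let $\varepsilon=a-n+1\downarrow0$, and let $\tau_n$ be the smallest
of the $\tau_j$. In this sector
$\Delta(\tau)^2\prod_{j<n}\tau_j^{\varepsilon-1}$ converges uniformly to a
continuous function, whose value at $\tau_n=0$ is
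$\Delta(\tau_1,\dots,\tau_{n-1})^2\prod_{j<n}\tau_j$. At the same time
$\varepsilon\tau_n^{\varepsilon-1}d\tau_n$ tends to the unit mass at $0$. In the
limit, therefore, $c_n=1$, and the other singular values have the law that defines
$J_n$ on $U(n-1)$. The matrices $1-cZ$ and $1-cZ'$ remain invertible almost
surely. By (\ref{edge}), $J_a\mathsf P$ converges weakly to the law of
$V''\oplus1$, where $V''$ has the law $J_nR\mathsf P$. This limit is decomposable
by Lemma 1. Now
\[
\Lambda_{V''}(\varphi_1,\dots,\varphi_{n-1})
=\pm\Lambda_{V''\oplus1}\big((v-1)\varphi_1,\dots,(v-1)\varphi_{n-1},1\big),
\]
and fixing one argument of a decomposable form leaves a decomposable form. Hence
$J_nR\mathsf P$ is decomposable. Since $R\mathsf P$ is regular, the converse part
of Lemma 1 removes $J_n$, and Lemma 2 follows.

We return to (\ref{stub}). The block $U_{11}$ has density proportional to
$\det(1-U_{11}U_{11}^\dagger)^{L-M}$. With $c$ its singular values and
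$\sigma=\sqrt{1-c^2}$, the cosine-sine decomposition reads
\[
U=(u_1\oplus u_2)\begin{pmatrix}-c&\sigma&0\\ \sigma&c&0\\0&0&1\end{pmatrix}(u_3\oplus u_4),
\]
where the $u_i$ may be taken Haar distributed and independent of each other and of
$c$. As in (\ref{edge}), $\mathcal Z(D)=u_1\,m_c(\Pi_M(u_4Du_2))\,u_3$. So the law
of $\mathcal Z(1)^\dagger\mathcal Z(D)$ is $J_LR^{L-M}\mathsf P_D$, where
$\mathsf P_D$ is the invariant law on the conjugacy class of $D$. If the
eigenvalues of $D$ are distinct and differ from $1$, then $\mathsf P_D$ is regular
and decomposable, with multiples of point evaluations as the $\ell_k$. Lemmas 1 and
2 show that the law of $V$ is decomposable. The same holds for every $D$ by weak
continuity.

\medskip
2) Next we evaluate the hook averages (\ref{hookdef}). Similar sums over hooks
arise in the semiclassical calculation of \cite{Novaes}; here they follow from
Schur orthogonality. The power sums are
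$\Tr B^m=\sum_{p+q+1=m}(-1)^qs_{(p|q)}(B)$. Hence, for $N\times N$ matrices
$X,X'$ of norm less than one,
\begin{equation}\label{logs}
\big\langle\Tr\ln(1-UX)\,\overline{\Tr\ln(1-UX')}\big\rangle
=\sum_\nu\frac{s_\nu(XX'^\dagger)}{|\nu|^2s_\nu(1^N)},
\end{equation}
the sum running over hooks with at most $N$ rows. We also have the block identity
\begin{equation}\label{block}
\det[1-U(B\oplus D)]=\det(1-U_{22}D)\,\det[1-\mathcal Z(D)B].
\end{equation}
Take $X=zB\oplus tD$ and $X'=z'1_M\oplus t1_L$, with $B\in U(M)$ and $0<t<1$.
Compare the coefficients of $(z\bar z')^m$, $m\ge1$, in (\ref{logs}). Put
$V_t=\mathcal Z(t1_L)^\dagger\mathcal Z(tD)$. By (\ref{block}), bi-invariance and
Schur orthogonality on $U(M)$, the left side gives
\[
\frac1{m^2}\big\langle\Tr(\mathcal Z(tD)B)^m\,\overline{\Tr\mathcal Z(t1_L)^m}\big\rangle
=\sum_{p+q+1=m}\frac{s_{(p|q)}(B)\,\langle s_{(p|q)}(V_t)\rangle}{k_M(p,q)^2},
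\]
where $q<M$ and
\[
k_M(p,q)=(p+q+1)\,s_{(p|q)}(1^M)=\frac{(M+p)!}{p!\,q!\,(M-1-q)!}.
\]
On the right side use
$s_\nu(B\oplus D)=\sum_\kappa s_\kappa(B)s_{\nu/\kappa}(D)$ and
$s_{(p+i|q+j)/(p|q)}=h_ie_j$, where $h_i$ and $e_j$ are the complete and the
elementary symmetric functions. Equating the coefficients of $s_{(p|q)}(B)$ yields
\[
\langle s_{(p|q)}(V_t)\rangle=k_M(p,q)^2\sum_{i\ge0}\sum_{j=0}^{L}
\frac{h_i(t^2D)\,e_j(t^2D)}{(p+i+q+j+1)\,k_N(p+i,q+j)} .
\]
For $0\le q<N$ one has
\[
\frac1{(p+q+1)\,k_N(p,q)}=\int_0^1dr\int_0^\infty dr'\,
\frac{r^pr'^q}{r+r'}\Big(\frac{1-r}{1+r'}\Big)^N .
\]
To see this, substitute $r=(1-w)\vartheta$, $r'=(1-w)(1-\vartheta)/w$. The integral
becomes
$\int_0^1w^{N-q-1}(1-w)^{p+q}dw\int_0^1\vartheta^p(1-\vartheta)^qd\vartheta$.
Summing over $i$ and $j$, and then letting $t\uparrow1$, we obtain
\begin{equation}\label{hook}
C_{p,q}=k_M(p,q)^2\int_0^1dr\int_0^\infty dr'\,\frac{r^pr'^q}{r+r'}
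\Big(\frac{1-r}{1+r'}\Big)^N\frac{\det(1+r'D)}{\det(1-rD)} .
\end{equation}
Both operations are justified by dominated convergence, since
$\sum_{i,j}|h_ie_j|r^ir'^j\le[(1+r')/(1-r)]^L$ and $\|V_t\|\le1$. The substitution
\begin{equation}\label{sub}
r=\frac{\lambda_1-1}{\lambda_1+1},\qquad r'=\frac{1-\lambda}{1+\lambda}
\end{equation}
turns (\ref{hook}) into (\ref{C}) with $F(\lambda)=\det[(1+D)+\lambda(1-D)]$. This
proves the statement about the stub model.

\medskip
3) The equivalence of the stub and Hamiltonian models is commonly argued through
the Lorentzian ensemble \cite{Brouwer,BFB}. We follow that idea and supply the
estimate needed under (\ref{A}). For Hermitian $N\times N$ matrices put
$|B|_*=|\Tr B|+(\Tr B^2)^{1/2}$. With $u$ Haar distributed on $U(N)$, put
\[
\xi(\mu,B)=\det(1-Nu\mu u^\dagger B).
\]

{\it Lemma 3. Let $\mu,\mu'$ be sequences of real diagonal matrices. Suppose their
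diagonals, padded with zeros, have a common limit in $\ell^2$, and their traces
have a common limit. Let $B,B'$ be Hermitian, with $|B|_*$ bounded and
$|B-B'|_*\to0$. Then $\xi(\mu,B)$ is bounded in $L^2$, and
$\xi(\mu,B)-\xi(\mu',B')\to0$ in $L^2$.}

We start from $|(1+w)e^{-w}|\le\min(e^{|w|^2/2},e^{2|w|})$. It gives
\[
|\det(1+zB)|\le2e^{|B|_*^2|z|^2/2},\qquad
|\det(1+z\mu)|\le c_\alpha e^{\alpha^2|z|^2/2}
\]
for every $\alpha>0$, with $c_\alpha$ independent of $N$. For the second bound use
$e^{2|w|}$ on finitely many entries of $\mu$, and $e^{|w|^2/2}$ on the uniformly
small $\ell^2$ tail. Cauchy's estimate then gives
$|e_j(\mu)|\le c_\alpha(2\alpha)^j/\sqrt{j!}$.

The square $e_k^2$ is the sum of the $k+1$ Schur functions
$s_\nu=e_ie_j-e_{i+1}e_{j-1}$ whose diagrams have column lengths $i\ge j\ge0$ with
$i+j=2k$. Those with $i>N$ vanish. For the others,
\[
|s_\nu(\mu)|\le\frac{2c_\alpha^2(8\alpha^2)^k}{\sqrt{(2k)!}},\qquad
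s_\nu(1^N)\ge\frac{(N/e)^{2k}}{(2k)!},
\]
the latter by the hook-content formula. The first bound also holds for $B$, with
$c_\alpha=2$ and $\alpha=|B|_*$. Since $e_k$ of a product of two Hermitian matrices
is real,
\begin{equation}\label{bound}
\big\langle|e_k(Nu\mu u^\dagger B)|^2\big\rangle
=N^{2k}\sum_\nu\frac{s_\nu(\mu)s_\nu(B)}{s_\nu(1^N)}
\le16(k+1)\,c_\alpha^2\,(8e\alpha|B|_*)^{2k}.
\end{equation}
Choosing $\alpha$ small shows that $\xi=\sum_k(-1)^ke_k$ converges in $L^2$,
uniformly in $N$, for both pairs. The bound also holds with $c_\alpha=2$ and
$\alpha=|\mu|_*$. So, for fixed $k$, the term $e_k$ is an $L^2$-valued homogeneous
polynomial in $(\mu,B)$, bounded on the unit ball of $|\cdot|_*$ uniformly in $N$.
By polarization it is Lipschitz on bounded sets, uniformly in $N$. Since
$|\mu-\mu'|_*\to0$, Lemma 3 follows.

We apply the lemma to the two unitarily invariant Hermitian matrices
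\[
\mathcal G=(E-H)^{-1},\qquad \mathcal G'=(\bar\zeta-\zeta U)(1-U)^{-1}.
\]
For Hermitian $B$ the matrix $d(B)=(1-\zeta B)(1-\bar\zeta B)^{-1}$ is unitary, and
\begin{equation}\label{lor}
\det(1-\mathcal G'B)=\det(1-\bar\zeta B)\,\frac{\det[1-Ud(B)]}{\det(1-U)} .
\end{equation}
Let $\{y_i\}$ now denote the sine process of unit density, and put
$\varpi(s)=\lim_{\Upsilon\to\infty}\prod_{|y_i|\le\Upsilon}(1-s/y_i)$. We use two
published limits, from \cite{CNN} and from Theorem 1.6 of \cite{CHNNR}. In law,
locally uniformly in $s$,
\[
\frac{\det(e^{2\pi is/N}-U)}{\det(1-U)}\to e^{i\pi s}\varpi(s),\qquad
\frac{\det(E+s/(\rho N)-H)}{\det(E-H)}\to e^{sE/(2\rho)}\varpi(s).
\]
By (\ref{lor}) and the symmetry $y_i\to-y_i$, both $\det(1-z\mathcal G/N)$ and
$\det(1-z\mathcal G'/N)$ converge in law to $e^{-zE/2}\varpi(\rho z)$. Skorokhod's
theorem, applied to the interleaved sequence, lets us assume that they converge
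almost surely to the same function.

Let $\mu,\mu'$ contain the eigenvalues of $\mathcal G/N$ and $\mathcal G'/N$,
ordered by decreasing modulus. By Hurwitz's theorem both converge entrywise to
$(\rho/y_i)$. The first Taylor coefficient of the logarithm shows that the traces
have a common limit. The second shows that both sums of squares tend to
$\sum_i\rho^2/y_i^2$, so the convergence holds in $\ell^2$. We realize
$\mathcal G=Nu\mu u^\dagger$ and $\mathcal G'=Nu\mu'u^\dagger$ with the same
independent $u$, and use Lemma 3 conditionally on $\mu,\mu'$.

Choose the basis so that the columns of $P$ are the first $M$ basis vectors, and
let $A'=0\oplus A_{22}$. The matrix $A-A'$ has rank at most $2M$ and its norm tends
to zero. Hence $|A-A'|_*\to0$ and $\det(1-zA')\to\Phi(z)$. Also $|A|_*$ is bounded
by (\ref{A}), and $\Phi$ has only real zeros by Hurwitz's theorem. Put
$G'=P^\dagger(1-\mathcal G'A')^{-1}\mathcal G'P$. For a Hermitian $M\times M$
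matrix $B$,
\begin{equation}\label{ratios}
\det[1-BG(A)]=\frac{\xi(\mu,A+PBP^\dagger)}{\xi(\mu,A)},\qquad
\det[1-BG']=\frac{\xi(\mu',A'+PBP^\dagger)}{\xi(\mu',A')} .
\end{equation}

The denominators are not small. In (\ref{lor}) with $B=A'$ the prefactor tends to
$\Phi(\bar\zeta)\ne0$. The measure-preserving change $U\to(Ud(A'))^\dagger$ inverts
the modulus of the remaining ratio. That ratio is tight by Lemma 3, and so its
reciprocal is tight too. Lemma 3 now shows that the difference of the two
expressions in (\ref{ratios}) tends to zero in probability. Taking $B$ of rank one
gives $G(A)-G'\to0$ in probability.

By (\ref{lor}) and (\ref{block}), with $D=d(A_{22})$,
\[
\det[1-BG']=\det(1-\bar\zeta B)\,\frac{\det[1-\mathcal Z(D)d(B)]}{\det[1-\mathcal Z(D)]}
\]
for all Hermitian $B$. Comparison with (\ref{lor}) in dimension $M$ shows that
$G'=(\bar\zeta-\zeta\mathcal Z(D))(1-\mathcal Z(D))^{-1}$. The map $G\mapsto Z$ in
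(\ref{Z}) is Lipschitz, so $Z_2-\mathcal Z(D)\to0$ in probability. The case $A=0$
gives $Z_1-\mathcal Z(1)\to0$ in the same coupling.

Finally,
\[
(1+D)+\lambda(1-D)=2\,[1-(E/2-i\pi\rho\lambda)A_{22}]\,(1-\bar\zeta A_{22})^{-1}.
\]
Thus the ratio $F(\lambda)/F(\lambda_1)$ of the stub model converges pointwise to
the one in the Theorem. Its modulus is at most $1$, because
$|\lambda|\le\lambda_1$. By dominated convergence all $C_{p,q}$ converge, and with
them all character averages. The law of $V$ therefore converges, and bi-invariance
gives the statement about the pair. This completes the proof of the Theorem.

\medskip
We now draw some consequences. Suppose that $|F(\lambda)|$ grows faster than every
power of $\lambda$, as it does in (\ref{ext}) whenever $x\ne0$. Since
$\sup_{0\le r\le1}r^p(1-r)^k=O(p^{-k})$, the numbers $C_{p,q}$ decay faster than
every power of $p$. The character series of the law of $V$ then converges to a
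smooth density with respect to Haar measure. The Cauchy--Binet formula sums it:
\begin{equation}\label{dens}
\mathcal P(V)=\frac{\det[w_k(v_j)]}{\overline{\Delta(v)}},\qquad
w_k(v)=\sum_{j\in\mathbb Z}f_k(j)\,v^{-j}.
\end{equation}
The pair $(Z_1,Z_2)$ has the density $\mathcal P(Z_1^\dagger Z_2)$, and
eqs.~(\ref{S}), (\ref{Z}) carry it to $(S_1,S_2)$ for any coupling. The sum over
$p$ in $w_k$ can be done under the integral (\ref{C}) by means of
\[
\sum_{p\ge0}\Big[\frac{(M+p)!}{p!}\Big]^2z^p
=\frac{(M!)^2}{(1-z)^{2M+1}}\sum_{j=0}^M\binom Mj^2z^j .
\]
The functions $v^j$ and $w_k(v)$, $0\le j,k<M$, are biorthogonal on the circle.
Weyl's integration formula therefore shows that the eigenvalues of $V$ form a
determinantal process. Relative to normalized arc length, its correlation functions
are
\begin{equation}
\mathcal R_n(v_1,\dots,v_n)=\det\Big[\sum_{k=0}^{M-1}v_i^k\,w_k(v_j)\Big]_{i,j=1}^n .
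\end{equation}

Under the same growth condition we may average (\ref{dens}) over the eigenvectors
of $Z_1$ and $Z_2$. Relative to two independent circular unitary ensembles, the
joint density of their $2M$ eigenphases is
\begin{equation}\label{phases}
\sum_{l_0<\dots<l_{M-1}}\frac{\det[f_k(l_j)]}{\chi_l(1)}\,
\chi_l(Z_1)\,\overline{\chi_l(Z_2)} .
\end{equation}
Without the growth condition these coefficients still determine the joint law. For
equivalent channels, $\Gamma=\gamma1_M$, each phase shift of $S$ is a fixed
function of one eigenphase of $Z$. Hence (\ref{phases}) gives the correlation of
any number of phase shift densities at the first parameter value with any number
at the second.

The lowest of these correlations involves only hooks, and provides a check. We have
\[
\langle\Tr Z_2^m\,\overline{\Tr Z_1^m}\rangle=\sum_{p+q+1=m}\frac{C_{p,q}}{s_{(p|q)}(1^M)},
\qquad
(r+r')\sum_{p,q}s_{(p|q)}(1^M)r^pr'^q=\Big(\frac{1+r'}{1-r}\Big)^M-1 .
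\]
Together with (\ref{sub}) these give, for $|z|<1$,
\[
\sum_{m\ge1}\frac{z^m}{m^2}\langle\Tr Z_2^m\,\overline{\Tr Z_1^m}\rangle
=\int_{-1}^1\!d\lambda\int_1^\infty\!\frac{d\lambda_1}{(\lambda_1-\lambda)^2}
\frac{F(\lambda)}{F(\lambda_1)}
\Big\{\Big[\frac{1+z+(1-z)\lambda}{1+z+(1-z)\lambda_1}\Big]^M
-\Big[\frac{1+\lambda}{1+\lambda_1}\Big]^M\Big\}.
\]
Take $E=0$, $\Gamma=\gamma1_M$ and
\[
z=\frac{(z_1+i\gamma)(z_2-i\gamma)}{(z_1-i\gamma)(z_2+i\gamma)},\qquad
\mathrm{Im}\,z_1<0<\mathrm{Im}\,z_2 .
\]
Then $\partial_{z_1}\partial_{z_2}$ of the left side is the connected correlator of
$\Tr(z_1-K_1)^{-1}$ and $\Tr(z_2-K_2)^{-1}$, where $K_1,K_2$ are the two matrices
$K$ of (\ref{S}). On the right side
$(1-z)/(1+z)=i\gamma(z_1-z_2)/(z_1z_2+\gamma^2)$. With (\ref{ext}) one recovers
exactly the main formula of \cite{FS}.

The total phase shift is a simple example that needs more than hooks. At ideal
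coupling ($E=0$, $\Gamma=1$), eq.~(\ref{main}) gives all Fourier coefficients of its
change modulo $2\pi$:
\begin{equation}
\big\langle(\det S_2/\det S_1)^m\big\rangle=\det[f_k(m+j)]_{j,k=0}^{M-1},
\qquad m\in\mathbb Z .
\end{equation}

In conclusion, for the GUE model and any perturbation obeying (\ref{A}), the joint
law of the two S-matrices is given by determinants of double integrals, of the same
kind as in the two-point function of \cite{FS}. The proof used the GUE only through
its unitary invariance and the local limit of its characteristic polynomial. It
does rely on broken TRS and on comparing just two Hamiltonians. Preserved TRS, and
three or more values of the external parameter, are not treated here.

\begin{thebibliography}{99}
\bibitem{VWZ} J.J.M. Verbaarschot, H.A. Weidenm\"uller and M.R. Zirnbauer,
Phys. Rep. {\bf 129}, 367 (1985).
\bibitem{review} Y.V. Fyodorov and D.V. Savin, arXiv:2606.10957.
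\bibitem{Brouwer} P.W. Brouwer, Phys. Rev. B {\bf 51}, 16878 (1995).
\bibitem{FP} K. Frahm and J.-L. Pichard, J. Phys. I France {\bf 5}, 877 (1995).
\bibitem{FS} Y.V. Fyodorov and H.-J. Sommers, Phys. Rev. Lett. {\bf 76}, 4709
(1996).
\bibitem{FS2} Y.V. Fyodorov and H.-J. Sommers, J. Math. Phys. {\bf 38}, 1918
(1997); Y.V. Fyodorov, D.V. Savin and H.-J. Sommers, Phys. Rev. E {\bf 55}, R4857
(1997).
\bibitem{BFB} P.W. Brouwer, K.M. Frahm and C.W.J. Beenakker, Phys. Rev. Lett.
{\bf 78}, 4737 (1997); Waves Random Media {\bf 9}, 91 (1999).
\bibitem{Gorin} T. Gorin and P.C. L\'opez V\'azquez, arXiv:1211.3838.
\bibitem{GPW} P.-B. Gossiaux, Z. Pluha\v r and H.A. Weidenm\"uller,
arXiv:cond-mat/9803362.
\bibitem{Novaes} M. Novaes, J. Math. Phys. {\bf 57}, 122105 (2016);
arXiv:2202.08609.
\bibitem{SMS} I.E. Smolyarenko, F.M. Marchetti and B.D. Simons,
arXiv:cond-mat/0201543; I.E. Smolyarenko and B.D. Simons, arXiv:cond-mat/0303475.
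\bibitem{SFS} D.V. Savin, Y.V. Fyodorov and H.-J. Sommers, Phys. Rev. E {\bf 63},
035202 (2001).
\bibitem{OV} G. Olshanski and A. Vershik, Amer. Math. Soc. Transl. Ser. 2
{\bf 175}, 137 (1996).
\bibitem{stub} P.W. Brouwer and M. B\"uttiker, Europhys. Lett. {\bf 37}, 441
(1997).
\bibitem{books} I.G. Macdonald, {\it Symmetric Functions and Hall Polynomials},
2nd ed. (Oxford, 1995); P.J. Forrester, {\it Log-Gases and Random Matrices}
(Princeton, 2010).
\bibitem{Kuijlaars} A.B.J. Kuijlaars, arXiv:1501.05506.
\bibitem{Assiotis} T. Assiotis, arXiv:1707.09915.
\bibitem{GR} K.I. Gross and D.St.P. Richards, J. Approx. Theory {\bf 59}, 224
(1989).
\bibitem{Neretin} Yu.A. Neretin, Duke Math. J. {\bf 114}, 239 (2002).
\bibitem{CNN} R. Chhaibi, J. Najnudel and A. Nikeghbali, Invent. Math. {\bf 207},
23 (2017).
\bibitem{CHNNR} R. Chhaibi, E. Hovhannisyan, J. Najnudel, A. Nikeghbali and
B. Rodgers, Ann. Henri Poincar\'e {\bf 20}, 1093 (2019); arXiv:1707.09956.
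\end{thebibliography}
\end{document}
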